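# Learning a Bias-Span-Constrained Policy Takes Exponentially Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn an $\varepsilon$-optimal policy whose *own* bias span is at most $K$, in an unknown Markov decision process (MDP) with $S$ states, diameter at most $D$ and optimal bias span at most $c$. When the output is unconstrained, SCAL and its successors learn at a cost that is polynomial in $S$ and $c$ and free of $D$. With the constraint, we prove that the sample complexity is
$$\big(\Theta(D/K)\big)^{2\lfloor S/2\rfloor}\,\varepsilon^{-2}\ln(1/\delta),$$
up to a factor that depends only on $c$ and the number of actions. This holds for $D\ge12S$, small $\varepsilon$, and all $K$ between $2c$ and a constant fraction of $D$. The lower bound allows a generative model and uses ergodic MDPs with known transitions and optimal bias span *zero*. In contrast, span $11D$ is always attainable with polynomially many samples. The span can therefore replace the diameter in the regret, but not in a guarantee on the bias of the learned policy. We also show that span-constrained gain maximization may have no maximizer, which answers a question of Fruit et al. (2018).

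## 1. Introduction

An agent that learns to maximize its long-run average reward faces two natural scales. The *diameter* $D$ is the time needed to travel between states, and it governs the regret bound of UCRL (Jaksch et al., 2010). The *span* of the optimal bias $h^*$ measures how much reward one starting state is worth relative to another, and it can be far smaller. Bartlett and Tewari (2009) proposed to exploit a known bound $\mathrm{sp}(h^*)\le c$. Fruit et al. (2018) made this idea implementable. Their algorithm SCAL is built around the problem of maximizing the gain over the class $\Pi_c$ of stationary randomized policies with constant gain and bias span at most $c$. Later work obtained the optimal span dependence, both for regret (Boone and Zhang, 2024; Zamir et al., 2026) and with a generative model, where $\widetilde O(SA(1+c)/\varepsilon^2)$ samples suffice for $A$ actions (Zurek and Chen, 2024a).

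SCAL competes with $\Pi_c$, but it need not play a member of $\Pi_c$. It enforces the constraint in a fictitious MDP whose rewards may be lowered to zero, and Fruit et al. (2018, Secs. 5.2 and 6) point out that the span of the computed policy is not controlled. Zurek and Chen (2025) also lower the rewards in order to compete with all policies of small span. One would like to remove this relaxation and return a policy that meets the constraint in the *true* MDP, at least up to a constant factor. The value of such a policy depends little on where it starts. A guarantee of this kind would also give a priori content to bounds that are stated in terms of the span of the output, such as that of Neu and Okolo (2024).

The known negative results do not settle whether this is possible. Zurek and Chen (2024b, Thm. 14) show that the empirical MDP can have a much larger optimal span than the true one. Their example concerns one algorithm, and its diameter grows with the sample size. Tuynman et al. (2024, Thm. 1) use a near tie between two recurrent classes to prove that $\mathrm{sp}(h^*)$ cannot be estimated. We borrow the near tie, but our learner is given $c$. Their exponential lower bound for policy identification (Thm. 3) requires online access and an exponentially large diameter.

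Here we show that removing the relaxation has an exponential price, and we find its exact exponent. We construct MDPs in which every near-optimal policy of small span mixes exponentially slowly, although the diameter may be linear in $S$. An exponentially small change of one reward then destroys the span bound. For the converse, we construct in *every* MDP a near-optimal policy of small span whose sensitivity matches this example. The construction combines a fixed-point argument with a Harnack inequality. As a consequence of the lower bound, for odd $S$, the policy held by any learner after $T$ steps can have span $\Omega(D\,T^{-1/(S+1)})$ even when $h^*=0$.

## 2. Preliminaries

An MDP $M=\langle\mathcal S,\mathcal A,r,p\rangle$ has $S\ge2$ states, $A\ge3$ actions, transition probabilities $p(\cdot|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. Examples with fewer actions are padded with duplicates. We identify scalars with constant vectors and write
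$$\mathrm{sp}(v)=\max v-\min v,\qquad m=\lfloor S/2\rfloor .$$
The first time $t\ge0$ at which a chain is in state $y$ is denoted by $T_y$.

Policies are stationary and may be randomized. A policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, gain $g^\pi$ and bias $h^\pi$, which satisfy
$$g^\pi=P_\pi g^\pi,\qquad h^\pi+g^\pi=r_\pi+P_\pi h^\pi.\tag{1}$$
The bias has mean zero under every stationary distribution of $P_\pi$. If $P_\pi$ has one recurrent class, (1) determines the gain, and it determines the bias up to a constant (Puterman, 1994, Cor. 8.2.7). Following Fruit et al. (2018), let
$$\Pi_K(M)=\{\pi:\ \mathrm{sp}(g^\pi_M)=0,\ \ \mathrm{sp}(h^\pi_M)\le K\}.$$

The diameter is $\max_{x\ne y}\min_\pi\mathbb E^\pi_xT_y$. If it is at most $D<\infty$, the optimal gain $g^*$ is constant and the optimality equation has a solution $h^*$. This means that the *gaps*
$$\Delta(s,a)=g^*+h^*(s)-r(s,a)-p(\cdot|s,a)^{\mathsf T}h^*\tag{2}$$
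are nonnegative and that every state has an action of gap zero. Since $p(\cdot|s,a)^{\mathsf T}h^*-h^*(s)\le g^*$, optional stopping gives $\mathrm{sp}(h^*)\le g^*D$ (Bartlett and Tewari, 2009). Let $\mathcal C(D,c)$ be the class of MDPs with diameter at most $D$ that have a solution with $\mathrm{sp}(h^*)\le c$.

**Learning problem.** The learner knows $D$ and $c$. It adaptively queries state-action pairs, observes a reward and a next state for each query, and outputs a policy $\widehat\pi$. For $\varepsilon\in(0,1]$ and $\delta\in(0,1/10]$, let $N^*$ be the least number of queries with which some learner ensures
$$\mathbb P_M\big(\widehat\pi\in\Pi_K(M)\ \text{ and }\ g^{\widehat\pi}_M\ge g^*_M-\varepsilon\big)\ge1-\delta\qquad\text{for all }M\in\mathcal C(D,c).$$
One query simulates one step of online interaction, so our lower bounds also apply to online learners.

## 3. The Span-Constrained Problem

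Two small examples explain why we allow a loss $\varepsilon$ and why we require the bound $c$ to be valid.

**Existence of a maximizer.** Fruit et al. (2018, Sec. 4) prove that a nonempty $\Pi_c$ contains a policy of maximal gain when the MDP is unichain. They ask whether this is always so.

**Lemma 1.** *There is a weakly communicating MDP with four states in which $\Pi_{3/4}\neq\emptyset$ and $\sup_{\pi\in\Pi_{3/4}}g^\pi$ is not attained.*

*Proof.* States $x$ and $y$ each have a self-loop with reward $1/2$. Each also has a *crossing* action with reward $0$, which moves to the other state with probability $1/4$ and otherwise stays. State $x'$ moves to $x$ with reward $0$, and state $y'$ moves to $y$ with reward $1$.

Cross with probability $3t$ at $x$ and $5t$ at $y$, and put $\ell=15t/8$. This policy is unichain, and (1) is solved by $g=1/2-\ell$ and $h=(1/2,\,0,\,\ell,\,1/2+\ell)$ on $(x,y,x',y')$. Letting $t\downarrow0$ shows that the supremum is at least $1/2$.

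Now let $\pi\in\Pi_{3/4}$ cross at $x$ with probability $q$. Equation (1) gives
$$g^\pi=\tfrac12-q\big(\tfrac12+\tfrac14(h^\pi(x)-h^\pi(y))\big),$$
and the bracket is positive. The same holds at $y$. Thus $g^\pi\ge1/2$ forces $\pi$ never to cross. That policy has bias $(0,0,-1/2,1/2)$, whose span is $1$. ∎

**A wrong bound.** It is not enough to assume that *some* policy has small span.

**Lemma 2.** *Let $D\ge1$ and $0\le K<D/2$. No finite number of queries suffices to find a member of $\Pi_K$ with probability $0.9$ in all two-state MDPs with diameter $D$ and $\Pi_0\ne\emptyset$.*

*Proof.* State $1$ has two self-loops with Bernoulli rewards of means $1/2$ and $1/2+\zeta$. State $2$ has a self-loop with reward $1/2$. In both states a further action switches state with probability $1/D$. Its reward is $1$ in state $1$ and $0$ in state $2$.

Let $\pi\in\Pi_K$. Equation (1) at state $2$ gives $g^\pi\le1/2$, and at state $1$ it gives $g^\pi\ge1/2$. Equality holds only if $\pi$ always plays the self-loops of mean $1/2$. So $\Pi_K$ consists of this one policy, which has span zero. Exchanging the two self-loops at state $1$ gives an MDP with a disjoint $\Pi_K$. For any fixed number of queries, the laws of the observations in the two MDPs merge in total variation as $\zeta\downarrow0$. ∎

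## 4. A Lower Bound

When $c$ is valid, a learner can try to protect its policy against estimation errors by making it mix. We now limit how much mixing the span constraint permits. Fix $\kappa=11000$ (we do not optimize constants), and let
$$D\ge12S,\qquad 0<K\le \frac D\kappa,\qquad \theta=\frac{6K}D,\qquad 0<\varepsilon\le\theta,$$
$$\rho=\frac{6m}D,\qquad \zeta=\varepsilon\Big(\frac{\kappa K}{D}\Big)^m .$$
Then $\rho\le1/4$, $\zeta\le\varepsilon\le\theta<10^{-3}$ and $\rho K=\theta m$.

### 4.1 Two wells

**Definition 1.** The MDP $M_0$ has states $1,\dots,2m$ on a line. The *inward* neighbour of $i$ is $i+1$ if $i\le m$ and $i-1$ if $i>m$. The other neighbour is the *outward* one. States $1$ and $2m$ have no outward move. Rewards are Bernoulli, and the remaining probability in each row below is a self-loop.

| action | mean reward | inward | outward |
|---|---|---|---|
| $a_0$ | $0$ | $(2+\varepsilon)\rho$ | $\rho$ |
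| $a_1,a_2$ | $1/2$ | $\varepsilon\rho$ | $\rho$ |

If $S$ is odd, there is also a state $0$ in which all actions have mean reward $1/2$. Every action then moves from $0$ to $1$, and from $1$ to $0$, with probability $\rho/m$.

For $j\in\{1,2\}$, the MDP $M_j$ is obtained from $M_0$ by lowering $r(1,a_j)$ to $1/2-\zeta$.

**Lemma 3.** *In $M_0,M_1,M_2$ every policy is irreducible, $g^*=1/2$, $h^*=0$, and the diameter is at most $D$.*

Action $a_0$ leads quickly from either end to the middle, but it costs reward. The next lemma says that a policy of small span cannot afford much of it. Both lemmas are proved in App. A.

**Lemma 4.** *Let $\pi\in\Pi_K(M_0)$ have gain $1/2-\ell$, and let $\rho u_i$ be its inward probability at state $i$. If $S$ is odd, then $\ell\le\theta$. For any $S$, if $\ell\le\varepsilon$, then $u_1\le18\varepsilon$ and*
$$\max\Big\{\prod_{i=1}^mu_i,\ \prod_{i=m+1}^{2m}u_i\Big\}\le U:=49\,\varepsilon\,(35\theta)^{m-1}.$$

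### 4.2 From slow mixing to sample complexity

**Lemma 5.** *If $\pi\in\Pi_K(M_0)$ is $\varepsilon$-optimal in $M_0$, then $\pi\notin\Pi_K(M_1)\cap\Pi_K(M_2)$.*

*Proof.* The policy induces the same birth-death chain $P$ in all three MDPs. Let $\nu$ be its stationary distribution, $\mathcal L=\{i\le m\}$, $\mathcal R=\{i>m\}$ and $w=\nu_mP(m,m+1)$.

Detailed balance gives $\nu_{i+1}=u_i\nu_i$ for $1\le i<m$, the mirrored identities on the right, and $\nu_0=\nu_1$ if $S$ is odd. By Lem. 4, $w\le\rho U\min\{\nu_1,\nu_{2m}\}$. Since $u_i\le3$, we also have $\nu(\mathcal L)\le\nu_1(3^m+1)/2$. Therefore
$$\frac{w}{\nu_1\nu(\mathcal R)}=\frac w{\nu_1}+\frac{\nu(\mathcal L)}{\nu_1}\cdot\frac{w}{\nu(\mathcal R)}\le3^m\rho U.$$

As $\pi(a_0|1)=(u_1-\varepsilon)/2\le1/2$, some $j\in\{1,2\}$ has $x:=\pi(a_j|1)\ge1/4$. By (1), the difference $\psi=h^\pi_{M_0}-h^\pi_{M_j}$ solves
$$\psi-P\psi=\zeta x\,(\mathbb 1_{\{1\}}-\nu_1).$$
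Multiplying by $\nu$ and summing over $\mathcal L$ gives $w\,(\psi(m)-\psi(m+1))=\zeta x\,\nu_1\nu(\mathcal R)$. Using $\rho=\theta m/K$,
$$\mathrm{sp}(\psi)\ge\frac{\zeta}{4\cdot3^m\rho U}=\frac{K\zeta}{5.6\,m\,\varepsilon(105\theta)^m}=\frac{(\kappa/630)^m}{5.6\,m}K\ge3K.$$
Hence $\mathrm{sp}(h^\pi_{M_j})\ge2K$. ∎

**Theorem 6.** *Let $c\ge0$, $D\ge12S$, $0<K\le D/\kappa$ and $\varepsilon\le6K/D$. Then*
$$N^*\ \ge\ \frac{\ln(1/\delta)}{21\,\varepsilon^2}\Big(\frac{D}{\kappa K}\Big)^{2\lfloor S/2\rfloor}.$$

*Proof.* Consider a successful learner with $N$ queries, and let $E_j=\{\widehat\pi\notin\Pi_K(M_j)\}$. By Lems. 3 and 5, some $j\in\{1,2\}$ has $\mathbb P_{M_0}(E_j)\ge0.45$, whereas $\mathbb P_{M_j}(E_j)\le\delta$.

Write $\mathrm{kl}$ for the binary relative entropy. Each query contributes at most $\mathrm{kl}(\frac12,\frac12-\zeta)=-\frac12\ln(1-4\zeta^2)\le3\zeta^2$ to the divergence between the two laws. The chain rule and data processing give
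$$3N\zeta^2\ge\mathrm{kl}(0.45,\delta)\ge0.45\ln(1/\delta)-\ln2\ge\tfrac17\ln(1/\delta).\qquad∎$$

This proof uses $\varepsilon$-optimality only in $M_0$. For odd $S$ and $\varepsilon=\theta$, Lem. 4 shows that it follows from the span constraint. So even finding a *feasible* policy is hard.

**Corollary 7.** *Let $S$ be odd, $D\ge12S$ and $T\ge1$. For every learner there is an ergodic MDP with diameter at most $D$ and $h^*=0$ in which the policy $\pi_T$ held after $T$ queries satisfies, with probability greater than $1/10$,*
$$\mathrm{sp}(h^{\pi_T})>\frac D\kappa\,T^{-1/(S+1)}.$$

*Proof.* Let $K$ be the right-hand side and take $\varepsilon=\theta$. If the claim failed in $M_0$, $M_1$ and $M_2$, the preceding proof would give
$$T\ge\frac{\ln10}{21}\Big(\frac D{6K}\Big)^2\Big(\frac D{\kappa K}\Big)^{S-1}=\frac{\kappa^2\ln10}{756}\,T>T.\qquad∎$$

In particular, no learner can guarantee span $D/(2\kappa)$ within $2^{S+1}$ steps. This includes SCAL, whose regret bound on the same MDPs does not involve $D$.

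## 5. Planning with Stable Policies

To match Thm. 6, we need a policy that keeps a small span when the model is perturbed. We measure perturbations by the metric
$$d(M,M')=\max_{s,a}\max\Big\{|r(s,a)-r'(s,a)|,\ \big\|\sqrt{p(\cdot|s,a)}-\sqrt{p'(\cdot|s,a)}\big\|_2\Big\}.$$

**Definition 2.** Given $K$ and $\varepsilon$, a policy $\pi$ is *$\beta$-stable* for $M$ if $\pi\in\Pi_K(M')$ and $g^\pi_{M'}\ge g^*_M-2\varepsilon/3$ whenever $d(M,M')\le\beta$.

Fix $M\in\mathcal C(D,c)$, a span budget $\alpha$ and a gain budget $\eta$ such that
$$0<\alpha\le D,\qquad0<\eta\le\min\Big\{\frac{\alpha}{S^2D},\frac1\alpha\Big\}.\tag{3}$$
Put $\lambda=\eta/\alpha$ and $\gamma=1-\lambda$. Note that $\eta\le1/4$ and $\lambda\le1/(S^2D)\le1/4$.

### 5.1 Mixing an optimal policy with an exploring one

**Lemma 8.** *There is a policy $\sigma$ with an irreducible transition matrix $P_1$ and stationary distribution $\mu$ such that every set $\mathcal U$ of $i$ states satisfies*
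$$\sum_{x\in\mathcal U,\,y\notin\mathcal U}\mu(x)P_1(x,y)\ge\frac{i(S-i)}{S(S-1)D}.\tag{4}$$
*Moreover, $\mathbb E^\sigma_xT_y\le S^2D$ for all $x,y$.*

Let $\Delta(x)=\sum_a\sigma(a|x)\Delta(x,a)$. By (2), $\mu^{\mathsf T}\Delta=g^*-g^\sigma\le1$. Let $P_0$ be the transition matrix of a policy that plays only actions of gap zero. For $q\in[0,1]^S$, let $\pi_q$ follow $\sigma$ with probability $q(x)$ in state $x$, and follow the zero-gap policy otherwise. Its expected gap is the componentwise product $q\Delta$. We denote its transition matrix by $P_q$ and set $G_q=(I-\gamma P_q)^{-1}$.

The quantity $q(x)G_q(x,x)$ is the expected discounted number of exploring steps taken at $x$, starting from $x$. We want it to be large at every state, while the cost of these steps changes the bias only slightly.

**Lemma 9.** *There are $q\in(0,1]^S$, $\ell\in[0,\eta]$ and $\varphi\in\mathbb R^S$ with $\mathrm{sp}(\varphi)\le2\alpha$ such that*
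$$q\Delta-\ell=\varphi-P_q\varphi,\qquad q(x)\ge\min\Big\{1,\frac{\alpha\mu(x)}{G_q(x,x)}\Big\}\quad\text{for all }x.\tag{5}$$

Both lemmas are proved in App. B. The policy $\pi_q$ is irreducible. By (2) and (5), its gain is $g^*-\ell$ and its bias is $h^*-\varphi$ up to a constant.

### 5.2 Sensitivity and stability guarantees

From now on, $P=P_q$ and $G=G_q$ for the $q$ of Lem. 9. Define $\|f\|_G=\max_x(G|f|)(x)$.

**Lemma 10.** *Let $\Lambda=(153D/\alpha)^m$. Every $v\in\mathbb R^S$ satisfies $\mathrm{sp}(v)\le2\Lambda\|v-Pv\|_G$.*

The proof (App. C) explains the exponent. Starting from the minimum of $v$, each additional state costs a factor $O(D/\alpha)$ on average, and the same holds starting from the maximum. Once each side covers $m+1$ states, the two sides must meet. Two wells of equal depth, as in Def. 1, are thus the worst case.

**Theorem 11.** *Let $\beta=\eta/(170\Lambda\sqrt{1+c})$. In every MDP $M'$ with $d(M,M')\le\beta$, the policy $\pi_q$ has constant gain at least $g^*_M-5\eta/4$ and bias span at most $c+3\alpha$.*

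The proof is in App. D. When the allowed span is a multiple of the diameter, a different policy avoids the exponential factor (App. E).

**Lemma 12.** *For $K=11D$, every MDP of diameter at most $D$ has a $\beta$-stable policy with $\beta=\varepsilon/(528S^2D)$.*

## 6. Learning with Stable Policies

The learner selects an optimistic model among the plausible members of the class, in the manner of REGAL.C (Bartlett and Tewari, 2009). It then outputs a *stable* policy of that model. We make no claim about its running time.

**Lemma 13.** *If every MDP in $\mathcal C(D,c)$ has a $\beta$-stable policy, then $N^*\le SAn$, where $n=\lceil4S\beta^{-2}\ln(4S^2A/\delta)\rceil$.*

*Proof.* Query each pair $n$ times and form the empirical MDP $\widehat M$. We replace each reward by a Bernoulli draw with that mean, so that $\widehat M$ takes finitely many values and the selections below are measurable.

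A binomial proportion $\widehat x$ with mean $x$ satisfies $\mathbb P(|\sqrt{\widehat x}-\sqrt x|>t)\le2e^{-nt^2}$ (Okamoto, 1958). This follows from Chernoff's bound and $\mathrm{kl}(z,x)\ge(\sqrt z-\sqrt x)^2$. Take $t=\beta/(2\sqrt S)$ and use Hoeffding's inequality for the rewards. A union bound over the $SA(S+1)$ estimates gives $d(M,\widehat M)\le\beta/2$ with probability at least $1-\delta$.

Among the members of $\mathcal C(D,c)$ within $\beta/2$ of $\widehat M$, choose $\widetilde M$ with optimal gain within $\varepsilon/3$ of the supremum. Output a $\beta$-stable policy for $\widetilde M$, or any policy if there is no candidate. On the event above, $M$ is a candidate. Hence $g^*_{\widetilde M}\ge g^*_M-\varepsilon/3$ and $d(\widetilde M,M)\le\beta$, and Def. 2 gives the claim. ∎

**Theorem 14.** *If $c<K\le D$ and $\varepsilon_0=\min\{\varepsilon,\ (K-c)/D,\ 1/(K-c)\}$, then*
$$N^*=O\bigg(\frac{S^6A(1+c)}{\varepsilon_0^2}\Big(\frac{459\,D}{K-c}\Big)^{2\lfloor S/2\rfloor}\ln\frac{SA}\delta\bigg).$$
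*If $K\ge11D$, then $N^*=O\big(S^6AD^2\varepsilon^{-2}\ln(SA/\delta)\big)$ for every $c$.*

*Proof.* The choices $\alpha=(K-c)/3$ and $\eta=\varepsilon_0/(3S^2)$ satisfy (3). Thm. 11 then provides a stable policy, and Lem. 13 gives the first bound. The second follows from Lems. 12 and 13. ∎

If $K\ge2c$ and $\varepsilon\le\min\{K/D,1/K\}$, then $K-c\ge K/2$ and $\varepsilon_0\ge\varepsilon/2$. Factors polynomial in $S$ can be absorbed into the base of the exponential. Together with Thm. 6, this gives our main result.

**Corollary 15.** *There is an absolute constant $C$ such that, whenever $D\ge12S$, $K>0$, $2c\le K\le D/\kappa$ and $\varepsilon\le\min\{K/D,1/K\}$,*
$$\Big(\frac{D}{CK}\Big)^{2\lfloor S/2\rfloor}\frac{\ln(1/\delta)}{\varepsilon^2}\ \le\ N^*\ \le\ A(1+c)\Big(\frac{CD}{K}\Big)^{2\lfloor S/2\rfloor}\frac{\ln(A/\delta)}{\varepsilon^2}.$$

For odd $S$ and $K\le\sqrt D$, the choice $\varepsilon=K/D$ makes the upper bound scale as $(D/K)^{S+1}$. The exponent $1/(S+1)$ in Cor. 7 is therefore optimal as well.

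## 7. Conclusion

Competing with the span-constrained class and returning one of its members are statistically very different tasks. The first has polynomial cost with no dependence on the diameter. The second costs $(\Theta(D/K))^{2\lfloor S/2\rfloor}/\varepsilon^2$ samples, and it becomes polynomial when $K$ is a large enough multiple of $D$. Some relaxation, such as the lowered rewards in SCAL, is thus necessary regardless of computing power. Our lower bound concerns the infinite-horizon bias of stationary policies, and it leaves regret bounds and one-sided guarantees on accumulated reward intact. We have not determined the exact dependence on $A$ and $c$, the behaviour as $K$ approaches $c$, or the analogous complexity for policies with memory.

## Index of the Appendix

- App. A: the diameter and the bottleneck of the two-well MDP (Lems. 3 and 4).
- App. B: the exploring policy and the mixing weights (Lems. 8 and 9).
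- App. C: the Harnack inequality (Lem. 10).
- App. D: stability under perturbation (Thm. 11).
- App. E: stable policies of span $O(D)$ (Lem. 12).

## A. Properties of the two-well MDP

### A.1 Diameter and optimal bias (proof of Lem. 3)

Every action moves to each neighbour with positive probability, so every policy is irreducible. The largest mean reward is $1/2$ in every state, so $g^*=1/2$ and $h^*=0$.

To travel right, play $a_0$ on the left half and $a_1$ on the right half. The expected time $t_i$ from $i$ to $i+1$ satisfies
$$t_i=\frac{1+P(i,i-1)\,t_{i-1}}{P(i,i+1)}.$$
If state $0$ exists, then $t_0=m/\rho$. In either case $t_1\le1/\rho$. For $2\le i<2m$ we have $P(i,i+1)\ge\max\{\rho,\,2P(i,i-1)\}$, so $t_i\le1/\rho+t_{i-1}/2\le2/\rho$.

The mirrored policy takes expected time at most $2/\rho$ for each step to the left, down to state $1$. The step from $1$ to $0$ takes at most $(1+2\varepsilon)m/\rho\le2m/\rho$. Every trip therefore takes at most $6m/\rho=D$. ∎

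### A.2 The bottleneck (proof of Lem. 4)

Write $h=h^\pi_{M_0}$ and $y_i=\rho\,(h(i)-h(i+1))$ for $1\le i\le m$. The span constraint gives
$$\Big|\sum_{i\in I}y_i\Big|\le\rho K=\theta m\qquad\text{for every interval }I\subseteq\{1,\dots,m\}.\tag{6}$$

For even $S$, put $y_0=0$. For odd $S$, put $y_0=(\rho/m)(h(0)-h(1))$. In the odd case, equation (1) at state $0$ reads $\ell=y_0$. Hence $\ell\le\rho K/m=\theta$, which is the first claim.

Now assume $\ell\le\varepsilon$, so that $0\le y_0\le\varepsilon$. Since $u_i=\varepsilon+2\pi(a_0|i)$, the mean reward at $i$ is $1/2-(u_i-\varepsilon)/4$. Equation (1) becomes
$$u_i\big(\tfrac14+y_i\big)=y_{i-1}+\ell'\quad(1\le i\le m),\qquad \ell':=\ell+\frac\varepsilon4\le\frac{5\varepsilon}4<\frac18.\tag{7}$$

Let $k$ be the first index in $\{1,\dots,m\}$ with $y_k<-1/8$, and let $k=m+1$ if there is none. If $y_{i-1}<-1/8$, the right side of (7) is negative, which forces $y_i<-1/4$. Thus $y_i<-1/8$ for all $k\le i\le m$. By (6),
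$$m-k+1\le8\theta m<m,$$
and in particular $k\ge2$.

For $i<k$, (7) gives $u_i\le8(y_{i-1}+\ell')$. In particular, $u_1\le18\varepsilon$. Using (6) for the indices below $k$, and $u_i\le2+\varepsilon$ for the others,
$$\sum_{i=2}^mu_i\le8\big(\theta m+\tfrac54\theta m\big)+(2+\varepsilon)\,8\theta m\le35\,\theta m.$$
For $m\ge2$, the AM-GM inequality yields
$$\prod_{i=2}^mu_i\le\Big(\frac{35\theta m}{m-1}\Big)^{m-1}\le e\,(35\theta)^{m-1}.$$
For $m=1$ the product is empty and the last bound also holds. Since $18e<49$, we obtain $\prod_{i\le m}u_i\le U$. The right half is the mirror image of the case $y_0=0$. ∎

## B. Construction of the mixed policy

### B.1 The exploring policy (proof of Lem. 8)

For each ordered pair $x\ne y$, run a fastest policy from $x$ until it reaches $y$. Let $n_{xy}(s,a)$ be the expected number of plays of $(s,a)$ on this trip. Then
$$\sum_an_{xy}(s,a)-\sum_{s',a}n_{xy}(s',a)\,p(s|s',a)=\mathbb 1\{s=x\}-\mathbb 1\{s=y\}.$$
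The right sides cancel in the sum $n=\sum_{x\neq y}n_{xy}$, whose total mass is $Z\le S(S-1)D$. Therefore $\mu(s)=\sum_an(s,a)/Z>0$ is stationary for the policy $\sigma(a|s)\propto n(s,a)$.

Each of the $i(S-i)$ trips from $\mathcal U$ to its complement leaves $\mathcal U$ at least once. This proves (4). In particular, every nontrivial cut carries flow at least $1/(SD)$ in each direction, so $P_1$ is irreducible.

For the hitting times we use a standard Dirichlet form argument. Fix $y$ and let $v(x)=\mathbb E_x^\sigma T_y$. Then $v(y)=0$, and $v-P_1v=1$ at all other states. Let $d_1,\dots,d_{S-1}$ be the successive differences between the sorted values of $v$, so that $\sum_id_i=\max v$. Stationarity, the flow bound and Cauchy-Schwarz give
$$\max v\ge\sum_x\mu(x)\,v(x)\,(v-P_1v)(x)=\frac12\sum_{x,z}\mu(x)P_1(x,z)\big(v(x)-v(z)\big)^2\ge\frac{\sum_id_i^2}{SD}\ge\frac{(\max v)^2}{S^2D}.\qquad∎$$

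By optional stopping, this has a consequence that we use twice below:
$$\psi\ge P_1\psi-\eta\quad\Longrightarrow\quad\mathrm{sp}(\psi)\le\eta S^2D\le\alpha.\tag{8}$$

### B.2 The mixing weights (proof of Lem. 9)

If $\mu^{\mathsf T}\Delta\le\eta$, take $q=1$ and $\ell=\mu^{\mathsf T}\Delta$, and let $\varphi$ solve $\varphi-P_1\varphi=\Delta-\ell$. Then (8) bounds its span. From now on, assume $\mu^{\mathsf T}\Delta>\eta$ and take $\ell=\eta$.

For $t\in[0,1+2\alpha]^S$, define componentwise
$$q=\min\{t,1\},\qquad\psi=-\max\{t-1,0\},\qquad\underline q(x)=\min\Big\{1,\frac{\alpha\mu(x)}{G_q(x,x)}\Big\},\qquad V=G_q(\underline q\Delta).$$
Since $G_q(z,x)\le G_q(x,x)$, we have $0\le V\le\alpha\,\mu^{\mathsf T}\Delta\le\alpha$. Hence $0\le\lambda P_qV\le\eta$. Also $(I-P_q)V=\underline q\Delta-\lambda P_qV$. The residual of the desired equation at $\varphi=V+\psi$ is therefore
$$R:=q\Delta-\eta-(I-P_q)(V+\psi)=(q-\underline q)\Delta+\lambda P_qV-\eta-\psi+P_q\psi.\tag{9}$$

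Map $t$ to the vector whose coordinate $x$ is $t(x)-R(x)$, clipped to the interval $[\underline q(x),\,1+2\alpha]$. This is a continuous map of the cube into itself. By Brouwer's theorem it has a fixed point, and there $q\ge\underline q>0$. We show that $R=0$ at this point.

1. If $R(x)>0$, then $t(x)=\underline q(x)$. So $q(x)=\underline q(x)$ and $\psi(x)=0$, and (9) gives $R(x)\le0$, a contradiction. Thus $R\le0$.

2. If $q=1$ everywhere, then $\mu^{\mathsf T}R=\mu^{\mathsf T}\Delta-\eta>0$, contradicting step 1. So some state has $t(x)<1$, and $\max\psi=0$.

3. Where $\psi(x)<0$, we have $q(x)=1$, and $R(x)\le0$ gives $\psi(x)\ge P_1\psi(x)-\eta$. Where $\psi(x)=0$, the same inequality holds because $\psi\le0$. By (8) and step 2, $\psi\ge-\alpha$.

4. If $R(x)<0$, then $t(x)=1+2\alpha$, that is, $\psi(x)=-2\alpha$. This contradicts step 3.

Hence $R=0$, and $\varphi=V+\psi\in[-\alpha,\alpha]^S$ satisfies (5). ∎

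## C. A Harnack inequality (proof of Lem. 10)

We first prove the following claim.

> If $W>0$ and $W\ge\gamma PW$, then $W\le\Lambda\min W$ on at least $m+1$ states.

**Step 1: comparison with the exploring policy.** We show that, for every $x$,
$$\gamma P_1W(x)\le\Big(1+\frac1{\alpha\mu(x)}\Big)W(x).\tag{10}$$
This is clear if $q(x)=1$. Otherwise, (5) gives $q(x)G(x,x)\ge\alpha\mu(x)$.

Let $F(z)=G(z,x)/G(x,x)\in[0,1]$, so that $F-\gamma PF=\mathbb 1_{\{x\}}/G(x,x)$. The function $Z=W-W(x)F$ vanishes at $x$ and satisfies $Z\ge\gamma PZ$ elsewhere. It therefore has no negative minimum, so $Z\ge0$. At $x$,
$$\gamma q(x)P_1Z(x)\le\gamma PZ(x)\le W(x)-W(x)\Big(1-\frac1{G(x,x)}\Big)=\frac{W(x)}{G(x,x)}.$$
Since $W\le Z+W(x)$, (10) follows.

**Step 2: summing over level sets.** We use the functional of Donsker and Varadhan (1975). Let $j(t)=t-1-\ln t\ge0$. By stationarity of $\mu$, the logarithms cancel in the next sum, and (10) gives
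$$\sum_{x,y}\mu(x)P_1(x,y)\,j\Big(\frac{W(y)}{W(x)}\Big)=\sum_x\mu(x)\frac{P_1W(x)}{W(x)}-1\le\frac{\lambda+S/\alpha}\gamma\le\frac{3S}{2\alpha}.$$
The last step uses $\lambda\le1/(4\alpha)$, $\gamma\ge3/4$ and $S\ge2$.

Order the states so that $W(1)\le\dots\le W(S)$, and put $t_i=W(i+1)/W(i)\ge1$. For $s,t\ge1$,
$$j(st)-j(s)-j(t)=(s-1)(t-1)\ge0.$$
Hence $j(W(y)/W(x))\ge\sum_{x\le i<y}j(t_i)$ whenever $x<y$. By (4), the flow out of $\{1,\dots,i\}$ is at least $i/(2SD)$ for $i\le m$. As $S\le3m$,
$$\sum_{i=1}^mi\,j(t_i)\le\frac{3S^2D}\alpha\le\frac{27m^2D}\alpha.$$
Since $t\le2j(t)+2$ and $\alpha\le D$, it follows that $\sum_{i\le m}i\,t_i\le56m^2D/\alpha$. The AM-GM inequality and $m!\ge(m/e)^m$ give
$$\frac{W(m+1)}{W(1)}=\prod_{i=1}^mt_i\le\frac{(56mD/\alpha)^m}{m!}\le\Big(\frac{56eD}\alpha\Big)^m\le\Lambda.$$
This proves the claim.

**Step 3: meeting in the middle.** Let $f=v-Pv$. If $f=0$, then $v$ is constant by irreducibility. Otherwise $G|f|>0$, and we consider
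$$W^-=v-\min v+G|f|,\qquad W^+=\max v-v+G|f|.$$
Both are positive and have minimum at most $\|f\|_G$. Moreover, $(I-\gamma P)W^-\ge f+|f|\ge0$ and $(I-\gamma P)W^+\ge-f+|f|\ge0$.

By the claim, each is at most $\Lambda\|f\|_G$ on at least $m+1$ states. As $2(m+1)>S$, some state $z$ belongs to both sets. Then
$$\mathrm{sp}(v)\le W^-(z)+W^+(z)\le2\Lambda\|f\|_G.\qquad∎$$

## D. Stability under perturbation (proof of Thm. 11)

Let $P',r',g',h'$ be the transition matrix, reward vector, gain and bias of $\pi_q$ in $M'$. In $M$, write $r$ for its reward vector, $g=g^*-\ell$ and $h=h^*-\varphi$. By (3),
$$\omega:=\beta/\sqrt\lambda\le1/(170\Lambda).$$
We will use that the rows of $G$ sum to $1/\lambda$, that $\lambda GP$ is stochastic, and that $G(I-P)=I-\lambda GP$.

### D.1 A variance bound

The following is a total-variance argument in the style of Azar et al. (2013). For any $v$, with $f=v-Pv$, we claim that
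$$\|(P'-P)v\|_G\le3\omega\sqrt{\mathrm{sp}(v)^2+2\,\mathrm{sp}(v)\|f\|_G}\le3\omega\big(\mathrm{sp}(v)+\|f\|_G\big).\tag{11}$$

Shift $v$ so that $\min v=0$, and let $Q(x)=\sum_yP(x,y)(v(y)-v(x))^2$. For each action, write
$$p'-p=2\sqrt p\,(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2.$$
Apply this to $v-v(x)$. Cauchy-Schwarz, followed by Jensen's inequality over the actions, gives
$$|(P'-P)v|\le2\beta\sqrt Q+\beta^2\mathrm{sp}(v).$$
Since $Q=P(v^2)-v^2+2vf$,
$$GQ=\lambda GP(v^2)-v^2+2G(vf)\le\mathrm{sp}(v)^2+2\,\mathrm{sp}(v)\|f\|_G.$$
Finally, $G\sqrt Q\le\sqrt{GQ/\lambda}$ and $\beta^2/\lambda=\omega^2\le\omega$. This proves (11).

Combining (11) with Lem. 10 and $\Lambda\ge1$ gives
$$\|(P'-P)v\|_G\le9\omega\Lambda\,\|v-Pv\|_G\le\tfrac14\|v-Pv\|_G.\tag{12}$$

### D.2 The gain remains constant

Since $g'=P'g'$, we have $g'-Pg'=(P'-P)g'$. By (12), this vector is zero. As $P$ is irreducible, $g'$ is constant.

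### D.3 The error at the unperturbed bias

By (5), $G(q\Delta)=\ell/\lambda+\varphi-\lambda GP\varphi\le3\alpha$. Therefore
$$\|\varphi-P\varphi\|_G\le4\alpha,\qquad\|h^*-Ph^*\|_G=\|r-g^*+q\Delta\|_G\le\frac1\lambda+3\alpha\le\frac2\lambda.$$
Also $\mathrm{sp}(h^*)^2\le cD\le c/\lambda$. Inequality (11) now yields
$$\|(P'-P)h^*\|_G\le3\omega\sqrt{5c/\lambda}\le7\sqrt c\,\frac\beta\lambda,\qquad\|(P'-P)\varphi\|_G\le18\omega\alpha=18\sqrt{\alpha\eta}\,\frac\beta\lambda\le18\frac\beta\lambda.\tag{13}$$

### D.4 Completing the bound

Let $v=h'-h$ and $f_0=r'-r+(P'-P)(h+v)$, and put $X=\|f_0\|_G$. Subtracting the evaluation equations gives
$$v-Pv=f_0-(g'-g).$$
The stationary distribution $\nu$ of $P$ satisfies $\nu^{\mathsf T}=\lambda\nu^{\mathsf T}G$. Thus $|g'-g|=|\nu^{\mathsf T}f_0|\le\lambda X$, and so $\|v-Pv\|_G\le2X$. By (12), (13) and $|r'-r|\le\beta$,
$$X\le(19+7\sqrt c)\frac\beta\lambda+\frac X2.$$
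It follows that
$$X\le41\sqrt{1+c}\;\frac\beta\lambda=\frac{41\alpha}{170\Lambda}\le\frac{\alpha}{4\Lambda}.$$
Consequently $|g'-g|\le\eta/4$, and Lem. 10 gives $\mathrm{sp}(v)\le4\Lambda X\le\alpha$. Hence $g'\ge g^*-5\eta/4$ and $\mathrm{sp}(h')\le c+3\alpha$. ∎

## E. Stable policies of span $O(D)$ (proof of Lem. 12)

**Choosing a bonus.** Take a stationary distribution of an optimal policy, and a state $\bar s$ to which it gives mass at least $1/S$. Add a bonus $b\in(0,1]$ to all rewards at $\bar s$, and let $g^*+z(b)$ be the new optimal gain. Then $b/S\le z(b)\le b$.

Put $k=\lceil\log_2S\rceil$. If $z(2b)>4z(b)$ held for every $b\in\{\varepsilon/2,\dots,\varepsilon/2^k\}$, we would get $z(\varepsilon)>2^k\varepsilon/S\ge\varepsilon$, which is impossible. So some $b\in[\varepsilon/(2S),\varepsilon/2]$ has $z(2b)\le4z(b)$. Fix this $b$ and write $z=z(b)\ge\varepsilon/(2S^2)$.

**The policy.** Let $h_b$ solve the optimality equation with the bonus, and let $\pi$ be greedy for $h_b$. Write $P$ for its transition matrix and $\Delta_\pi$ for its gaps in $M$. The function $\psi=h_b-h^*$ has span at most $2D+D=3D$, and
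$$P\psi-\psi=z+\Delta_\pi-b\,\mathbb 1_{\{\bar s\}}.$$
Optional stopping gives
$$\mathbb E_x\sum_{t<T_{\bar s}}\big(z+\Delta_\pi(s_t)\big)\le3D.\tag{14}$$
Thus $\pi$ is unichain and $\mathbb E_xT_{\bar s}\le\tau:=6S^2D/\varepsilon$.

Let $\nu$ be its stationary distribution. Its loss of gain in $M$ is $\ell=\nu^{\mathsf T}\Delta_\pi=b\nu(\bar s)-z\le\varepsilon/2$. Playing $\pi$ with the bonus $2b$ shows that
$$4z\ge z(2b)\ge2b\nu(\bar s)-\ell=2z+\ell,$$
so $\ell\le2z$. Since $(I-P)(h^\pi-h^*)=\ell-\Delta_\pi$, (14) gives
$$(h^\pi-h^*)(x)-(h^\pi-h^*)(\bar s)\in[-3D,\,6D].$$
Hence $\mathrm{sp}(h^\pi)\le10D$.

**Perturbation.** Let $d(M,M')\le\beta=1/(88\tau)$, and use primes for the quantities of $\pi$ in $M'$. Since $\|p-p'\|_1\le2\beta$, we have $|(P'-P)v|\le\beta\,\mathrm{sp}(v)$ for every $v$.

For $v(x)=\mathbb E_xT_{\bar s}$, computed in $M$, this gives $v-P'v\ge1/2$ away from $\bar s$. So in $M'$ the policy is unichain and reaches $\bar s$ in expected time at most $2\tau$.

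The vector $f=r'-r_\pi+(P'-P)h^\pi$ satisfies $|f|\le11\beta D$, and
$$(I-P')(h'-h^\pi)=f-(g'-g^\pi).$$
Averaging under the stationary distribution of $P'$ gives $|g'-g^\pi|\le11\beta D\le\varepsilon/48$. Summing the equation until $T_{\bar s}$ gives $\mathrm{sp}(h'-h^\pi)\le2\cdot22\beta D\cdot2\tau=D$. Therefore $\mathrm{sp}(h')\le11D$ and $g'\ge g^*-2\varepsilon/3$. ∎
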